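\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{rems}[theor]{Remarks}
\newtheorem*{rem*}{Remark}

\title{Sharp Distortion Laws for Random Max Filters\\ over Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G\le O(d)$ be a finite reflection group, and consider the max filter with $D$ Gaussian templates. Tsoukanis showed that for $G=S_d,B_d,D_d$ its distortion tends, as $D\to\infty$, to a limit of order $d^{3/2}$, and left the constants open. We prove that they are $\sqrt{2/\pi}$, $\sqrt{8/\pi}$ and $\sqrt{8/\pi}$, and we find the next two terms. We then remove the limit in $D$. For every finite reflection group of rank at least $d/2$, a deterministic formula gives the distortion with relative error $O((D-d)^{-1/2})$ in probability, uniformly in the group and the dimension. For the three families above and the sign group, this yields the exact leading term whenever $d\to\infty$ and $D-d\to\infty$.
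\end{abstract}

\section{Introduction}

When data carry a symmetry, such as the order of a list or the signs of its entries, one wants features that depend only on the orbit and that nearly preserve distances between orbits. Max filters~\cite{cimp} provide such features for every finite orthogonal group, and their templates are often drawn at random. For the classical reflection groups, Tsoukanis~\cite{tsoukanis} recently found the order of growth of the resulting distortion in the limit of infinitely many templates. Here we determine its exact asymptotics, both in that limit and when the number of templates exceeds the dimension by any amount that tends to infinity.

\subsection*{Notation}

For a finite group $G\le O(d)$ put $d_G(x,y):=\min_{g\in G}\|x-gy\|$. The \emph{max filter} with templates $A=(a_1,\dots,a_D)$ is
\[
f_A\colon\R^d\to\R^D,\qquad f_A(x)_j:=\max_{g\in G}\inner{a_j}{gx}.
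\]
Let $a(f_A)$ and $b(f_A)$ be the infimum and the supremum of $\|f_A(x)-f_A(y)\|/d_G(x,y)$ over pairs of distinct orbits. The \emph{distortion} is $\kappa(f_A):=b(f_A)/a(f_A)$. The templates are always i.i.d.\ $N(0,I_d)$. For a reflection group, $\kappa_G$ denotes the almost sure limit of $\kappa(f_A)$ as $D\to\infty$~\cite[Thm.~2.4]{tsoukanis}.

We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ stands for an absolute constant that may change from line to line, $\gamma$ is Euler's constant, and $o_{\PP}(1)$ is a term that tends to $0$ in probability.

\subsection*{Main Results}

\noindent\textbf{1. The limiting distortion.}
Let $S_d$, $B_d$ and $D_d$ be the groups of permutations, signed permutations, and signed permutations with an even number of sign changes. Theorem~\ref{thm:limit} gives the following expansions.
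\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Group & $\kappa_G^2$ in~\cite[Thm.~2.6]{tsoukanis} & $\kappa_G^2$ in Theorem~\ref{thm:limit}\\
\hline
$S_d$ & $\Theta(d^3)$, at most $(\frac2\pi+o(1))d^3$ & $\frac2\pi d^2\bigl(d-\log\log d-0.594\ldots+o(1)\bigr)$\\
$B_d$, $D_d$ & $\Theta(d^3)$, at most $(\frac8\pi+o(1))d^3$ & $\frac8\pi d^2\bigl(d-\frac12\log\log d+1.331\ldots+o(1)\bigr)$\\
\hline
\end{tabular}
\end{center}
The leading terms settle the question raised in~\cite[Rem.~2.7(iii)]{tsoukanis}.

\smallskip
\noindent\textbf{2. Finitely many templates.}
For every finite reflection group and every $D>d$ we define a deterministic number $\kappa_{G,D}$. If the rank of $G$ is at least $d/2$, then
\[
\PP\Bigl(\Bigl|\frac{\kappa(f_A)}{\kappa_{G,D}}-1\Bigr|>\eps\Bigr)\le\frac{C}{\eps\sqrt{D-d}}\qquad(0<\eps<1)
\]
(Theorem~\ref{thm:finite}). For $D<d$ the map $f_A$ does not separate orbits. The proof rests on a theorem about the smallest singular value of a matrix with log-concave rows and an arbitrary second-moment matrix (Theorem~\ref{thm:smin}).

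\smallskip
\noindent\textbf{3. The growth law at every aspect ratio.}
For $S_d$, $B_d$ and $D_d$, as $d\to\infty$ and $D-d\to\infty$,
\begin{equation}\label{eq:E}
\kappa(f_A)=(1+o_{\PP}(1))\frac{\kappa_G}{\sqrt{\mathcal E(d/D)}},\qquad
\mathcal E(y):=\max_{0\le s<1}\ s\Bigl(1-y\,\EX\frac1{\sqrt{1-se^{-\xi_1^2}}}\Bigr),
\end{equation}
where $\xi_1\sim N(0,1)$ (Theorem~\ref{thm:joint}). If $D-d\ge0$ stays bounded, we obtain the order of the distortion, which is $d^{5/2}$, but not its limit law.

\subsection*{Relation to Prior Work}

Mixon and Packer~\cite{mp} reduced max filtering over reflection groups to linear algebra and found the best templates. For random templates, the general bounds of~\cite{cimp,mq} grow with $|G|$. The closest work is~\cite{tsoukanis}. Besides the results in the table, it computes $\kappa_G$ for the sign and dihedral groups. It also compares $\kappa(f_A)$ with $\kappa_G$ when $D\gtrsim d\log^3d$, and for the sign group when $D/d\to\infty$.

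It is a classical approximation that the inverse covariance matrix of order statistics is nearly tridiagonal~\cite{plackett,dn}. The top of the spectrum of the covariance matrix is studied in~\cite{stephens}. We need the bottom, and hence a rigorous form of the approximation with an error smaller than the second term of the expansion. We obtain it from a biorthogonal system, in the manner of the Cram\'er--Rao inequality. This refines the conditioning on neighbors used in~\cite[Lem.~3.1]{tsoukanis}. The term $\log\log d$ comes from the sum of the variances of the order statistics. In the normal case this computation is essentially known~\cite{bvz,bf}, and we include a proof that also covers the half-normal case.

Our formula for the smallest singular value is the familiar expression for the left edge of a deformed Marchenko--Pastur law~\cite{sc,bs}. Chafa\"i and Tikhomirov~\cite{ct} proved convergence to the edge for isotropic log-concave rows at a fixed aspect ratio. For i.i.d.\ sub-Gaussian entries, Rudelson and Vershynin~\cite{rv} proved a lower bound of the right order at all aspect ratios. Our rows are neither centered nor isotropic, their entries are dependent, and we need the exact constant even when $D/d\to1$. The proof develops the barrier method of~\cite{bss,sv,ct}: we optimize the barrier afresh after each row and estimate a hitting time. The idea of adjusting a parameter row by row to obtain an approximate martingale also appears in~\cite{cm}. Concentration of quadratic forms comes from~\cite{letwin,cw}.

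\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:results} recalls the chamber chart and states the three theorems on max filters.
\item Section~\ref{sec:order} contains four lemmas on order statistics.
\item Section~\ref{sec:smin} treats matrices with log-concave rows.
\item Section~\ref{sec:proofs} proves the theorems of Section~\ref{sec:results}.
\item Section~\ref{sec:num} compares the formulas with the numerical values reported in~\cite{tsoukanis}.
\end{itemize}

\section{Random Max Filters over Reflection Groups}\label{sec:results}

\subsection{The Chamber Chart and the Spectral Reduction}

Let $G\le O(d)$ be a finite reflection group with closed fundamental chamber $\mathcal C$. Its \emph{rank} is the number of simple roots. Let $\Lambda_G(x)$ be the unique point of $\mathcal C$ in the orbit of $x$~\cite[Thm.~1.12]{humphreys}. For $\xi\sim N(0,I_d)$ put
\[
Z:=\Lambda_G(\xi),\qquad \mu_G:=\EX Z,\qquad \Sigma_G:=\Cov Z,\qquad M_G:=\EX ZZ^\top=\Sigma_G+\mu_G\mu_G^\top .
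\]
Let $R$ be the $D\times d$ matrix with rows $\Lambda_G(a_j)^\top$. In the next lemma, (a) and (b) are from~\cite[eq.~(2), Lems.~8 and~9]{mp}, and (c) is from~\cite[Thm.~2.4 and proof of Prop.~4.2]{tsoukanis}.

\begin{lem}\label{lem:chart}\leavevmode
\begin{enumerate}[(a)]
\item $\max_{g\in G}\inner{a}{gx}=\inner{\Lambda_G(a)}{\Lambda_G(x)}$ and $d_G(x,y)=\|\Lambda_G(x)-\Lambda_G(y)\|$.
\item For $D\ge d$, $a(f_A)=\sigma_{\min}(R)$ and $b(f_A)=\sigma_{\max}(R)$.
\item $Z$ is a standard Gaussian vector conditioned to lie in $\mathcal C$, so it has a log-concave density. Moreover $\kappa_G^2=\lambda_{\max}(M_G)/\lambda_{\min}(M_G)$.
\end{enumerate}
\end{lem}

The chart preserves norms, so $\tr M_G=d$. It is $1$-Lipschitz by (a), so the Gaussian Poincar\'e inequality gives $\Sigma_G\preceq I_d$.

\subsection{The Limiting Distortion}

We use the following quantities.
\begin{center}
\renewcommand{\arraystretch}{1.4}
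\begin{tabular}{llll}
\hline
Group & $\beta$ & $\theta$ & $\mathcal V_d$\\
\hline
$S_d$ & $2/\pi$ & $\pi/2+\sqrt{\pi/2}$ & $\log\log d+\gamma+\log2$\\
$B_d$, $D_d$ & $8/\pi$ & $3\sqrt{\pi/8}$ & $\frac12(\log\log d+\gamma)$\\
\hline
\end{tabular}
\end{center}

\begin{theor}\label{thm:limit}
Let $G$ be $S_d$, $B_d$ or $D_d$ acting on $\R^d$. As $d\to\infty$,
\[
\lambda_{\max}(M_G)=d-\mathcal V_d+\tfrac12+o(1),\qquad
\lambda_{\min}(M_G)=\frac1{\beta d^2}\Bigl(1+\frac{\theta-3+o(1)}d\Bigr).
\]
Consequently
\[
\kappa_G^2=\beta d^2\bigl(d-\mathcal V_d+\tfrac72-\theta+o(1)\bigr).
\]
\end{theor}

The same formulas hold for $S_d$ acting on $\mathbf 1^\perp$, since the extreme eigenvalues are unchanged~\cite[Thm.~2.6(a)]{tsoukanis}.

\subsection{A Finite Number of Templates}

\begin{defin}\label{def:ell}
For a positive definite $d\times d$ matrix $M$ and a real number $x>d$, let
\[
\ell_M(x):=\max_{0\le s<\lambda_{\min}(M)}s\Bigl(x-\tr\bigl[M(M-sI)^{-1}\bigr]\Bigr)>0 .
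\]
For $D>d$ put $\kappa_{G,D}:=\bigl(D\lambda_{\max}(M_G)/\ell_{M_G}(D)\bigr)^{1/2}$.
\end{defin}

\begin{theor}\label{thm:finite}
Let $G\le O(d)$ be a finite reflection group of rank $r\ge1$, let $D>d$ and $0<\eps<1$. Then
\[
\PP\Bigl(\Bigl|\frac{a(f_A)}{\sqrt{\ell_{M_G}(D)}}-1\Bigr|>\eps\Bigr)\le\frac C{\eps\sqrt{D-d}},\qquad
\PP\Bigl(\Bigl|\frac{b(f_A)}{\sqrt{D\lambda_{\max}(M_G)}}-1\Bigr|>\eps\Bigr)\le\frac C\eps\sqrt{\frac d{rD}} .
\]
In particular, if $r\ge d/2$, then $|\kappa(f_A)/\kappa_{G,D}-1|\le\eps$ with probability at least $1-C/(\eps\sqrt{D-d})$.
\end{theor}

\begin{theor}\label{thm:joint}
Let $d\to\infty$, let $D=D(d)\ge d$, and let $\mathcal E$ be as in~\eqref{eq:E}.
\begin{enumerate}[(a)]
\item \emph{($S_d$, $B_d$ and $D_d$.)} If $D-d\to\infty$, then
\[
\kappa(f_A)=(1+o_{\PP}(1))\Bigl(\frac{\beta}{\mathcal E(d/D)}\Bigr)^{1/2}d^{3/2}.
\]
This equals $(1+o_{\PP}(1))\sqrt\beta\,d^{3/2}$ if $D/d\to\infty$, and it equals
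\[
(1+o_{\PP}(1))\Bigl(\frac{2\beta}{\sqrt3}\Bigr)^{1/2}\frac{d^{5/2}}{D-d}\qquad\text{if }D/d\to1 .
\]
\item \emph{(The same groups, bounded excess.)} If $D-d$ is bounded, then $\kappa(f_A)/d^{5/2}$ and its reciprocal are bounded in probability.
\item \emph{(Sign group $\{\pm1\}^d$.)} If $D-d\to\infty$, then
\[
\kappa(f_A)=(1+o_{\PP}(1))\frac{\sqrt{2d/(\pi-2)}}{1-\sqrt{d/D}} .
\]
\end{enumerate}
\end{theor}

\begin{rems}\leavevmode
\begin{enumerate}[(i)]
\item The best templates give distortion $(\frac2\pi+o(1))d$ for $S_d$ on $\mathbf 1^\perp$, and $(\frac4\pi+o(1))d$ for $B_d$ and $D_d$~\cite[Thms.~6 and~7]{mp}. By Theorem~\ref{thm:limit}, $\kappa_G$ exceeds the optimum by the same factor $(1+o(1))\sqrt{\pi d/2}$ in all three families.
\item The trace in Definition~\ref{def:ell} lies between $0$ and $d/(1-s/\lambda_{\min}(M))$. Hence $\kappa_G\le\kappa_{G,D}\le\kappa_G/(1-\sqrt{d/D})$. So $D/d\to\infty$ implies $\kappa(f_A)/\kappa_G\to1$ in probability along any sequence of reflection groups. The bound in~\cite[Prop.~4.2]{tsoukanis} needs more templates, but it depends more mildly on the failure probability.
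\item The rate $(D-d)^{-1/2}$ for $a(f_A)$ cannot be improved uniformly in $G$. For $d=1$ we have $a(f_A)^2\sim\chi^2_D$, whose relative fluctuations have order $D^{-1/2}$.
\end{enumerate}
\end{rems}

\section{Four Lemmas on Order Statistics}\label{sec:order}

We treat the standard normal law (case N) and the half-normal law (case H) together. The quantities $\beta,\theta,\mathcal V_d$ are those of $S_d$ in case N and those of $B_d$ in case H. Let $f$ be the density, $Q$ the quantile function, and $h:=f\circ Q$, extended continuously to $[0,1]$. In both cases
\[
Q'=1/h,\qquad h'=-Q,\qquad h^2=c^2e^{-Q^2}.
\]
Thus $h$ is concave, with maximum $c$ at a point $u_*$. Here $(c^2,u_*)=(\frac1{2\pi},\frac12)$ in case N and $(c^2,u_*)=(\frac2\pi,0)$ in case H, so that $\beta=4c^2$.

Let $U_1<\dots<U_d$ be uniform order statistics, with $U_0:=0$ and $U_{d+1}:=1$. Put
\[
X_i:=Q(U_i),\qquad S_i:=U_i-U_{i-1},\qquad p_i:=\frac i{d+1},\qquad \nu:=(d+1)(d+2).
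\]
Let $M$ and $\Sigma$ be the second-moment and covariance matrices of $(X_1,\dots,X_d)$. For each fixed $p$ we have the standard bounds
\begin{equation}\label{eq:standard}
\|S_i\|_p=O(d^{-1}),\qquad \|U_i-p_i\|_p=O(d^{-1/2}),\qquad \bigl\|\max_j|X_j|\bigr\|_p=O(\sqrt{\log d}),
\end{equation}
uniformly in $i$. Let $V_0<\dots<V_{d+1}$ be the order statistics of $d+2$ uniform variables, and put $q_i:=\EX h(V_i)^2$. Let $T^0$ be the symmetric tridiagonal $d\times d$ matrix with
\[
T^0_{ii}=2q_i,\qquad T^0_{i,i+1}=-\tfrac12(q_i+q_{i+1}).
\]
We compare $\nu^{-1}M^{-1}$ with $T^0$ by means of
\[
Y_i:=(S_i-S_{i+1})h(U_i)+S_iS_{i+1}X_i\quad(1\le i\le d),\qquad T:=\nu\EX YY^\top .
\]

\begin{lem}\label{lem:tri}\leavevmode
\begin{enumerate}[(a)]
\item $\nu^{-1}M^{-1}\preceq\nu^{-1}\Sigma^{-1}\preceq T$. If $w\in\R^d$ is supported in $J\subseteq\{1,\dots,d\}$, and $M_J$ is the corresponding principal submatrix, then
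\[
w^\top Tw-\nu^{-1}w_J^\top M_J^{-1}w_J=\nu\min_{L\in\operatorname{span}\{X_j:\,j\in J\}}\EX\bigl(\inner wY-L\bigr)^2 .
\]
\item $\|T-T^0\|=O(d^{-2}\log d)$.
\item Fix $\eps\in(0,\frac12)$. Let $\mathcal K_\eps:=[\eps,1-\eps]$ in case N. In case H let $\mathcal K_\eps:=[0,1-\eps]$ and $X_0:=0$. For large $d$ and $p_i\in\mathcal K_\eps$, the variable $L_i:=h(p_i)^2(2X_i-X_{i-1}-X_{i+1})$ satisfies
\[
\nu\EX(Y_i-L_i)^2\le C_\eps\Bigl(\frac{(p_i-u_*)^2}d+\frac1{d^2}\Bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The vector $U$ is uniform on the simplex $0<u_1<\dots<u_d<1$. Write $\partial_i$ for the derivative in $u_i$, and put $b_i:=S_iS_{i+1}h(U_i)$. Then $Y_i=-\partial_ib_i$, and $b_i$ vanishes at both ends of the range $(u_{i-1},u_{i+1})$ of $u_i$. So does $b_iX_i$, because $hQ$ is bounded. Integration by parts in $u_i$ gives
\[
\EX Y_i=0,\qquad \EX Y_iX_j=\EX b_i\,\partial_iX_j=\delta_{ij}\EX S_iS_{i+1}=\delta_{ij}/\nu .
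\]
Hence the $L^2$ projection of $\inner wY$ onto $\operatorname{span}\{X_j:j\in J\}$ has squared norm $\nu^{-2}w_J^\top M_J^{-1}w_J$. Since $\EX\inner wY^2=\nu^{-1}w^\top Tw$, the identity is Pythagoras' theorem. Projecting onto the span of all the variables $X_j-\EX X_j$ gives $\nu^{-1}\Sigma^{-1}\preceq T$. Finally, $M\succeq\Sigma$.

(b) If $|i-j|\ge2$, then $Y_j$ does not depend on $u_i$, so $T_{ij}=0$. As a function of $u_i$, the product $\tau:=S_iS_{i+1}$ has $\tau''=-2$. Therefore
$((\tau h)')^2=2\tau h^2+\tau^2(h')^2+(\tau\tau'h^2)'$, and
\[
\EX Y_i^2=2\EX\bigl[S_iS_{i+1}h(U_i)^2\bigr]+\EX\bigl[S_i^2S_{i+1}^2X_i^2\bigr].
\]
Next, $\partial_iY_{i+1}=\partial_{i+1}(S_{i+2}h(U_{i+1}))$, and $b_iS_{i+2}$ vanishes at both ends of the range of $u_{i+1}$. Two integrations by parts give
\[
\EX Y_iY_{i+1}=\EX\bigl[b_i\,\partial_{i+1}(S_{i+2}h(U_{i+1}))\bigr]=-\EX\bigl[S_iS_{i+2}h(U_i)h(U_{i+1})\bigr].
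\]
If we delete $V_{i-1}$ and $V_{i+1}$ from $V$, the remaining vector has density $\nu S_iS_{i+1}$ with respect to the law of $U$. If we delete $V_{i-1}$ and $V_{i+2}$, the density is $\nu S_iS_{i+2}$. It follows that $T_{i,i+1}=-\EX h(V_i)h(V_{i+1})$ and
\[
T_{ii}-T^0_{ii}=\nu\EX\bigl[S_i^2S_{i+1}^2X_i^2\bigr],\qquad
T_{i,i+1}-T^0_{i,i+1}=\tfrac12\EX\bigl(h(V_{i+1})-h(V_i)\bigr)^2 .
\]
We have $|h(V_{i+1})-h(V_i)|\le(V_{i+1}-V_i)\max_j|Q(V_j)|$. By~\eqref{eq:standard}, both differences are $O(d^{-2}\log d)$. As $T-T^0$ is tridiagonal, its norm has the same bound.

(c) With probability $1-O(e^{-d/C_\eps})$, both $U_{i-1}$ and $U_{i+1}$ lie in $\mathcal K_{\eps/2}$. The complementary event is negligible by~\eqref{eq:standard} and the Cauchy--Schwarz inequality. On $\mathcal K_{\eps/2}$ the functions $Q$ and $h$ are smooth and $h$ is bounded below. So on the good event, Taylor's formula gives
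\[
Y_i-L_i=(S_i-S_{i+1})\frac{h(U_i)^2-h(p_i)^2}{h(U_i)}+O_\eps(S_i^2+S_{i+1}^2).
\]
Since $(h^2)'(u_*)=0$, the numerator is $O_\eps(|p_i-u_*|\,|U_i-p_i|+|U_i-p_i|^2)$. Now apply~\eqref{eq:standard} and H\"older's inequality.
\end{proof}

The bottom of the spectrum of $M$ comes from vectors with alternating signs, spread over about $\sqrt d$ indices near the mode. Their envelope is governed by a harmonic oscillator.

\begin{lem}\label{lem:edge}
Let $M':=M_{\{2,\dots,d\}}$. Each of $\lambda_{\min}(\Sigma)\le\lambda_{\min}(M)\le\lambda_{\min}(M')$ equals
\[
\frac1{\beta\nu}\Bigl(1+\frac{\theta+o(1)}d\Bigr).
\]
\end{lem}

\begin{proof}
For a unit vector $w$ put $z_i:=(-1)^iw_i$, and let $z_0=z_{d+1}=0$. Expanding the squares shows that
\[
\mathcal Q_d(z):=d\Bigl(1-\frac{w^\top T^0w}{4c^2}\Bigr)
=d\sum_{i=0}^d\frac{q_i+q_{i+1}}{8c^2}(z_{i+1}-z_i)^2+\sum_{i=1}^dv_iz_i^2,
\]
where $v_i:=d\bigl(1-(q_{i-1}+6q_i+q_{i+1})/(8c^2)\bigr)\ge0$. On $[0,1]$ we have
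\[
1-\frac{h(u)^2}{c^2}=\frac{(u-u_*)^2}{c^2}+O\bigl((u-u_*)^4\bigr),\qquad
1-\frac{h(u)^2}{c^2}\ge\frac{(u-u_*)^2}C .
\]
Put $t_i:=(i-u_*d)/\sqrt d$. Since $V_i\sim\operatorname{Beta}(i+1,d+2-i)$, we have $\sqrt d\,(\EX V_i-u_*)=t_i+O(d^{-1/2})$. For bounded $t_i$ we also have $d\Var V_i\to u_*(1-u_*)$ and $\EX(V_i-u_*)^4=O(d^{-2})$. Therefore $v_i\ge t_i^2/C-C$ for all $i$, and, uniformly for bounded $t_i$,
\begin{equation}\label{eq:coeff}
q_i=c^2+o(1),\qquad v_i=\frac{t_i^2+u_*(1-u_*)}{c^2}+o(1).
\end{equation}
Consider the form
\[
\mathcal Q(\psi):=\int\Bigl(\frac14\psi'(t)^2+\frac{t^2+u_*(1-u_*)}{c^2}\,\psi(t)^2\Bigr)dt,\qquad\int\psi^2=1 .
\]
It is taken on $\R$ in case N, and on $[0,\infty)$ with $\psi(0)=0$ in case H. The operator $-\frac14\partial_t^2+t^2/c^2$ on $\R$ has lowest eigenvalue $1/(2c)$, with eigenfunction $e^{-t^2/c}$. On odd functions its lowest eigenvalue is $3/(2c)$, with eigenfunction $te^{-t^2/c}$. So $\min\mathcal Q$ is $\frac1{2c}+\frac1{4c^2}$ in case N and $\frac3{2c}$ in case H. In both cases it equals $\theta$.

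\emph{Lower bound.} We claim that $\liminf_d\min_z\mathcal Q_d(z)\ge\theta$. Take unit vectors $z=z^{(d)}$, along a subsequence, for which $\mathcal Q_d(z)$ has a finite limit. Let $\psi_d$ be the piecewise linear function with $\psi_d(t_i)=d^{1/4}z_i$. The integral of $(\psi_d')^2$ over $[t_i,t_{i+1}]$ is $d(z_{i+1}-z_i)^2$. By~\eqref{eq:coeff}, $\psi_d$ is bounded in $H^1$ on each compact interval. A further subsequence therefore converges to some $\psi$, locally uniformly and weakly in $H^1_{\rm loc}$. The lower bound on $v_i$ gives $\sum_{|t_i|>K}z_i^2=O(K^{-2})$, so $\int\psi^2=1$. In case H we have $\psi(0)=0$, because $t_0=z_0=0$. All terms of $\mathcal Q_d$ are nonnegative. We keep those with $|t_i|\le K$, use~\eqref{eq:coeff} and weak lower semicontinuity, and let $K\to\infty$. This gives $\lim\mathcal Q_d(z)\ge\mathcal Q(\psi)\ge\theta$, as claimed. By Lemma~\ref{lem:tri}(a),(b),
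\[
\frac1{\nu\lambda_{\min}(\Sigma)}\le\|T\|\le\beta\Bigl(1-\frac{\theta-o(1)}d\Bigr).
\]

\emph{Upper bound.} Fix $\eta>0$. Choose a smooth normalized $\psi$ with $\mathcal Q(\psi)<\theta+\eta$ and with compact support in $\R$, respectively in $(0,\infty)$. Let $z$ be the unit vector proportional to $(\psi(t_i))_i$. By~\eqref{eq:coeff} and convergence of Riemann sums, $\mathcal Q_d(z)\to\mathcal Q(\psi)$. For large $d$, the corresponding vector $w$ is supported on $O(\sqrt d)$ indices, all with $i\ge3$ and $p_i-u_*=O(d^{-1/2})$. So $L:=\sum_iw_iL_i$ lies in the span of $X_2,\dots,X_d$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tri}(c),
\[
\nu\EX(\inner wY-L)^2\le\sum_{i:\,w_i\ne0}\nu\EX(Y_i-L_i)^2=O(d^{-3/2}).
\]
Lemma~\ref{lem:tri}(a),(b) now give
\[
\frac1{\nu\lambda_{\min}(M')}\ge w^\top T^0w-O(d^{-3/2})\ge\beta\Bigl(1-\frac{\theta+\eta+o(1)}d\Bigr).
\]
Since $\eta$ is arbitrary, the lemma follows.
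\end{proof}

\begin{lem}\label{lem:moments}
For every integer $m\ge1$,
\[
\frac1d\tr(\beta\nu M)^{-m}\longrightarrow4^{-m}\binom{2m}m\EX e^{-m\xi_1^2}.
\]
\end{lem}

\begin{proof}
Put $F:=T-\nu^{-1}M^{-1}$. By Lemma~\ref{lem:tri}, we have $0\preceq F\preceq T$, $\|T\|\le C$, and $F_{ii}\le C_\eps/d$ when $p_i\in\mathcal K_\eps$. At most $2\eps(d+1)$ indices remain, so $\tr F=o(d)$. Also $|\tr T^m-\tr(T-F)^m|\le m\|T\|^{m-1}\tr F$. Hence $\tr(\nu M)^{-m}=\tr(T^0)^m+o(d)$.

By uniform continuity of $h$, we have $q_i=h(p_i)^2+o(1)$ uniformly in $i$. The diagonal entries of the $m$-th power of the doubly infinite matrix $\operatorname{tridiag}(-1,2,-1)$ equal $\binom{2m}m$. Thus $((T^0)^m)_{ii}=\binom{2m}mh(p_i)^{2m}+o(1)$ uniformly for $m<i\le d-m$. Average over $i$, and use $\int_0^1h^{2m}=c^{2m}\EX e^{-m\xi_1^2}$ and $\beta=4c^2$.
\end{proof}

\begin{lem}\label{lem:trace}
$\tr\Sigma=\mathcal V_d+o(1)$.
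\end{lem}

\begin{proof}
Since $h$ is concave and nonnegative, $h(u)/h(p)$ lies between $u/p$ and $(1-u)/(1-p)$ for $u,p\in(0,1)$. Integrating $Q'=1/h$, we get
\[
p\log\frac up\le h(p)\bigl(Q(u)-Q(p)\bigr)\le(1-p)\log\frac{1-p}{1-u}.
\]
With $\chi(x):=x-1-\log x\ge0$, this implies
\begin{equation}\label{eq:lin}
\bigl|h(p)(Q(u)-Q(p))-(u-p)\bigr|\le p\,\chi\Bigl(\frac up\Bigr)+(1-p)\,\chi\Bigl(\frac{1-u}{1-p}\Bigr).
\end{equation}
Write $U_i=\Gamma_i/\Gamma_{d+1}$, where the $\Gamma_j$ are partial sums of i.i.d.\ standard exponential variables. The density of $\Gamma_i/i$ is proportional to $x^{-1}e^{-i\chi(x)}$. By Stirling's formula, $\int_0^\infty x^{-1}e^{-a\chi(x)}dx=e^aa^{-a}\Gamma(a)$ is of order $a^{-1/2}$ for $a\ge\frac12$. Hence $\EX e^{i\chi(\Gamma_i/i)/2}\le C$. Since $U_i/p_i=\EX[\Gamma_i/i\mid U_i]$ and $\chi^2$ is convex, we obtain $\|\chi(U_i/p_i)\|_2\le C/i$. The same argument applies to $1-U_i$. So at $(u,p)=(U_i,p_i)$ the right side of~\eqref{eq:lin} has $L^2$ norm at most $C/d$.

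Put $m_i:=\min\{i,d+1-i\}$, $\vartheta(u):=\min\{u,1-u\}/h(u)$ and $\Psi(u):=u(1-u)/h(u)^2$. As $\Var U_i=p_i(1-p_i)/(d+2)\le m_i/d^2$, we have shown that
\[
\Var X_i=\frac{\Psi(p_i)}{d+2}+O\bigl(\vartheta(p_i)^2m_i^{-3/2}\bigr).
\]
Concavity also gives $|(\log\Psi)'(u)|\le4/\min\{u,1-u\}$. So, with an error of the same form, we may replace the first term by the integral of $\Psi$ over $[p_i-\eps_d,p_i+\eps_d]$, where $\eps_d:=1/(2d+2)$. The function $\vartheta$ is bounded and tends to $0$ at both endpoints. By dominated convergence the errors sum to $o(1)$, and
\[
\tr\Sigma=\int_{\eps_d}^{1-\eps_d}\Psi(u)\,du+o(1).
\]
Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function, and put $x_d:=Q(1-\eps_d)\sim\sqrt{2\log d}$. After the substitution $x=Q(u)$, the integral is $2I_1-2I_2+o(1)$ in case N and $I_1-2I_2+o(1)$ in case H, where
\[
I_1:=\int_0^{x_d}\frac{\bar\Phi}\phi,\qquad I_2:=\int_0^\infty\frac{\bar\Phi^2}\phi .
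\]
From $\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xt-t^2/2}dt$ and $\int_a^\infty e^{-t}t^{-1}dt=-\log a-\gamma+o(1)$ as $a\downarrow0$, we get
\[
I_1=\int_0^\infty\frac{e^{-t^2/2}-e^{-x_dt}}t\,dt+o(1)=\log x_d+\frac{\gamma+\log2}2+o(1)
=\frac{\log\log d+\gamma}2+\log2+o(1).
\]
In polar coordinates, $\bar\Phi(x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2t)}dt$ for $x\ge0$. Therefore $I_2=\int_0^{\pi/4}\tan t\,dt=\frac12\log2$. This gives $\mathcal V_d$ in both cases.
\end{proof}

\section{The Smallest Singular Value for Log-Concave Rows}\label{sec:smin}

In this section $Z$ is any random vector in $\R^d$ with a log-concave density, not necessarily centered, and $M:=\EX ZZ^\top$.

\begin{theor}\label{thm:smin}
Let the rows of $R$ be $D>d$ independent copies of $Z^\top$. For $0<\eps<1$,
\[
\PP\Bigl(\Bigl|\frac{\sigma_{\min}(R)}{\sqrt{\ell_M(D)}}-1\Bigr|>\eps\Bigr)\le\frac C{\eps\sqrt{D-d}} .
\]
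\end{theor}

Put $W:=M^{-1/2}Z$, so that $\EX WW^\top=I$. We use two known facts about a log-concave random vector $X$, in any dimension.
\begin{enumerate}
\item[(F1)] If $P$ is a polynomial of degree at most $2$, then $\|P(X)\|_p\le C_p\|P(X)\|_1$ for all $1\le p<\infty$~\cite{cw}.
\item[(F2)] If $X$ is centered with identity covariance and $B$ is symmetric, then $\Var(X^\top BX)\le8\tr B^2$~\cite[Thm.~1.2]{letwin}. With another absolute constant, this also follows from the Kannan--Lov\'asz--Simonovits theorem~\cite[Thm.~1.1]{bkl}.
\end{enumerate}
We have $\|\EX W\|\le1$ and $\Cov W\preceq I$. Expand $W^\top BW$ about $\EX W$. The linear term has variance at most $4\|B\|^2$, and (F2) applies to the quadratic term. Together with (F1) this gives
\begin{equation}\label{eq:quad}
\|W^\top BW-\tr B\|_p\le C_p(\tr B^2)^{1/2},\qquad \|\inner Wv^2\|_p\le C_p\quad\text{for }\|v\|=1 .
\end{equation}

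\subsection{A Potential that Counts the Missing Rows}

For an invertible symmetric matrix $H$, let $\iota(H)$ be the number of negative eigenvalues. On the interval $\{s>0:I+sH\succ0\}$ define the convex function
\[
n_H(s):=\frac1s+\tr(I+sH)^{-1},\qquad\text{and put}\quad N(H):=\inf_sn_H(s).
\]
Then $N(H)\ge\iota(H)$, and $N(H)=0$ if $H\succ0$. The number $N(H)$ predicts how many copies of $WW^\top$ must be added to $H$ to make it positive definite. The next lemma shows that one copy lowers it by almost exactly $1$. The error is controlled by the excess $N(H)-\iota(H)$, and this is what allows $D$ to be close to $d$.

\begin{lem}\label{lem:step}
Let $H$ be invertible and symmetric with $\iota(H)\ge1$. Put $N:=N(H)$, and let $m$ be a number with $\max\{1,N-\iota(H)\}\le m\le N$. Then $H':=H+WW^\top$ is invertible almost surely, and $\delta:=N-N(H')$ satisfies
\[
\delta\ge0,\qquad \EX\delta\ge\frac1C,\qquad |\EX\delta-1|\le\frac{Cm}{N^{3/2}},\qquad \EX(\delta-1)^2\le\frac{Cm^2}{N^2}.
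\]
\end{lem}

\begin{proof}
Since $W$ has a density, $\det H'=\det H\cdot(1+W^\top H^{-1}W)\ne0$ almost surely. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, and let $w_1,\dots,w_d$ be the coordinates of $W$ in a corresponding orthonormal eigenbasis. Put $\rho_0(s):=1/s$ and $\rho_i(s):=1/(1+s\lambda_i)$, so that $n_H=\sum_{i\ge0}\rho_i$. Define
\[
y(s):=\rho_0(s)+\sum_{i\ge1}\rho_i(s)w_i^2,\qquad
\alpha(s):=\rho_0(s)+\sum_{i\ge1}\rho_i(s)\bigl(1-\rho_i(s)\bigr)w_i^2 .
\]
Then $\EX y(s)=n_H(s)$ and $\EX\alpha(s)=-s\,n_H'(s)$. The domain of $n_{H'}$ contains that of $n_H$, and there the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
n_{H'}(s)=n_H(s)-1+\frac{\alpha(s)}{y(s)} .
\end{equation}
The function $n_H$ tends to infinity at both ends of its domain, so it has a minimizer $s_*$. We write $\rho_i,y,\alpha$ for the values at $s_*$. By~\eqref{eq:SM},
\begin{equation}\label{eq:delta}
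\delta=1-\frac\alpha y+\omega,\qquad\text{where}\quad\omega:=n_{H'}(s_*)-N(H')\ge0 .
\end{equation}

\emph{Step 1: estimates at $s_*$.} Let $J_-:=\{i\ge1:\lambda_i<0\}$ and $J_+:=\{0,\dots,d\}\setminus J_-$. Since $\rho_i(s)>1$ on $J_-$,
\begin{equation}\label{eq:plus}
\sum_{i\in J_+}\rho_i(s)\le n_H(s)-\iota(H)\le m+n_H(s)-N .
\end{equation}
We have $\EX y=N$ and $\EX\alpha=0$. Hence $\sum_{i\ge1}\rho_i^2=N$, and
\[
\sum_{i\in J_-}\rho_i(\rho_i-1)=\rho_0+\sum_{i\in J_+\setminus\{0\}}\rho_i(1-\rho_i)\le m .
\]
In particular $\sum_{i\ge1}(\rho_i-1)_+^2\le m$, and $\rho_i\le2\sqrt m$ for $i\ge1$. The absolute values of the coefficients of $\alpha$ sum to at most $2m$. So~\eqref{eq:quad} yields
\begin{equation}\label{eq:ay}
\|\alpha\|_p\le C_pm,\qquad \|y-N\|_p\le C_p\sqrt N,\qquad \PP(y<N/2)\le CN^{-2}.
\end{equation}
The variables $y$ and $y-\alpha=\sum_{i\ge1}\rho_i^2w_i^2$ are nonnegative, with mean $N$ and $L^2$ norm at most $CN$. Therefore $\delta\ge(y-\alpha)/y\ge0$, and by the Cauchy--Schwarz inequality
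\[
\EX\delta\ge\frac{(\EX[y-\alpha])^2}{\EX[y(y-\alpha)]}\ge\frac1C .
\]
Moreover $N(H')\ge\iota(H')\ge\iota(H)-1$, so $\delta\le m+1$. Thus $|\delta-1|\le m$.

\emph{Step 2: the gain $\omega$ is small.} Put $\eta_0:=m^{3/2}/N^2\le N^{-1/2}$. We show that
\begin{equation}\label{eq:gain}
\PP(\omega\ge\eta,\ y\ge N/2)\le C(\eta_0/\eta)^4\qquad(0<\eta\le1).
\end{equation}
The function $s\mapsto\sum_{i\ge0}\rho_i^2/\rho_i(s)$ is affine. Its value at $s_*$ is $N$, and its slope is $-n_H'(s_*)=0$. Consequently
\begin{equation}\label{eq:chi}
\sum_{i\ge0}\frac{(\rho_i(s)-\rho_i)^2}{\rho_i(s)}=n_H(s)-N .
\end{equation}
Choose $s_-<s_*<s_+$ with $n_H(s_\pm)=N+\eta$. Let $s$ be one of $s_\pm$, and put $e_i:=\rho_i(s)-\rho_i$. By~\eqref{eq:plus}, \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\sum_{J_+}|e_i|\le\sqrt{2m\eta}$. The $e_i$ with $i\in J_-$ all have the same sign, and $\sum_{i\ge0}e_i=\eta$. Hence
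\[
\sum_{i\ge0}|e_i|\le\eta+2\sqrt{2m\eta}\le4\sqrt{m\eta}.
\]
It follows that $\rho_i(s)\le6\sqrt m$ for $i\ge1$, and then~\eqref{eq:chi} gives $\sum_{i\ge1}e_i^2\le6\sqrt m\,\eta$. Each $\rho_i(\cdot)$ is monotone. So the numbers $\Delta_i:=\max_{s_-\le s\le s_+}|\rho_i(s)-\rho_i|$ satisfy
\[
\sum_{i\ge0}\Delta_i\le8\sqrt{m\eta},\qquad\sum_{i\ge1}\Delta_i^2\le12\sqrt m\,\eta .
\]
On $[s_-,s_+]$, the coefficient of $w_i^2$ in $\alpha(s)$ differs from its value at $s_*$ by at most $\Delta_i(1+\Delta_i+2(\rho_i-1)_+)$. By Step 1 and the Cauchy--Schwarz inequality, these bounds sum to at most $Cm^{3/4}\sqrt\eta$. Let $E_1$ and $E_2$ be the maxima of $|y(s)-y|$ and $|\alpha(s)-\alpha|$ over $[s_-,s_+]$. Minkowski's inequality and~\eqref{eq:quad} give
\[
\|E_1\|_p\le C_p\sqrt{m\eta},\qquad\|E_2\|_p\le C_pm^{3/4}\sqrt\eta .
\]
Suppose that $y\ge N/2$ and $E_1\le N/4$. Then on $[s_-,s_+]$,
\[
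\Bigl|\frac{\alpha(s)}{y(s)}-\frac\alpha y\Bigr|\le E_3:=\frac{4E_2}N+\frac{8|\alpha|E_1}{N^2}.
\]
If also $E_3<\eta$, then~\eqref{eq:SM} shows that $n_{H'}(s_\pm)>n_{H'}(s_*)$. By convexity, $n_{H'}$ then attains its infimum in $[s_-,s_+]$. On that interval $n_{H'}(s)\ge n_{H'}(s_*)-E_3$, so $\omega<\eta$. Finally, $\|E_3\|_8$ and $\|E_1/N\|_8$ are at most $C\sqrt{\eta_0\eta}$. Markov's inequality for the eighth powers proves~\eqref{eq:gain}.

\emph{Step 3: the moments of $\delta$.} Let $\Omega:=\{y\ge N/2,\ \omega<1\}$. By~\eqref{eq:ay} and~\eqref{eq:gain},
\[
\PP(\Omega^c)\le CN^{-2},\qquad\|\omega\mathbf 1_\Omega\|_2\le C\eta_0\le CmN^{-3/2}.
\]
Also $\|(\alpha/y)\mathbf 1_\Omega\|_2\le Cm/N$. Since $\EX\alpha=0$,
\[
\Bigl|\EX\frac\alpha y\mathbf 1_\Omega\Bigr|\le\frac{\EX|\alpha|\mathbf 1_{\Omega^c}}N+\frac{2\EX|\alpha(y-N)|}{N^2}\le\frac{Cm}{N^{3/2}} .
\]
The last two assertions follow by using~\eqref{eq:delta} on $\Omega$ and $|\delta-1|\le m$ on $\Omega^c$.
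\end{proof}

\subsection{The Hitting Time}

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For real $x>d$ put
\[
\tau(x):=\min\Bigl\{j:\ \sum_{i\le j}Z_iZ_i^\top\succ\ell_M(x)I\Bigr\}.
\]

\begin{lem}\label{lem:hit}
Let $x=d+k$ with $k\ge\frac12$, and let $0<t\le k$. Then $\PP(|\tau(x)-x|\ge t)\le C\sqrt k/t$.
\end{lem}

\begin{proof}
Put $\ell:=\ell_M(x)$, $W_i:=M^{-1/2}Z_i$, and
\[
H_j:=-\ell M^{-1}+\sum_{i\le j}W_iW_i^\top,\qquad N_j:=N(H_j),\qquad\delta_j:=N_j-N_{j+1}.
\]
Then $\tau:=\tau(x)$ is the first $j$ with $H_j\succ0$, and Lemma~\ref{lem:step} applies conditionally at every $j<\tau$. For $0<s<\lambda_{\min}(M)$ we have $n_{H_0}(s/\ell)=\ell/s+\tr[M(M-sI)^{-1}]$. By Definition~\ref{def:ell} this is at least $x$, with equality for some $s$. So $N_0=x$.

Let $\psi\ge0$ be nonincreasing on $(0,\infty)$. The conditional mean of $\delta_j$ is at least $1/C$, and $\psi(N_j)\delta_j\le\int_{N_{j+1}}^{N_j}\psi$. Hence
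\begin{equation}\label{eq:occ}
\EX\sum_{j<\tau}\psi(N_j)\le C\EX\sum_{j<\tau}\psi(N_j)\delta_j\le C\int_0^x\psi .
\end{equation}
In particular $\EX\tau<\infty$.

Put $\zeta_j:=N_j+j-x$. Then $\zeta_0=0$, $\zeta_{j+1}-\zeta_j=1-\delta_j$ and $\zeta_\tau=\tau-x$. Let $\tau'$ be the first $j$ with $j=\tau$ or $|\zeta_j|\ge t$. Since $H_0\prec0$, we have $\iota(H_j)\ge d-j$. So for $j<\tau'$,
\[
N_j-\iota(H_j)\le\zeta_j+k\le2k,
\]
and we may take $m=\min\{N_j,2k\}$ in Lemma~\ref{lem:step}. The conditional mean of $1-\delta_j$ is then at most $C\psi_1(N_j)$ in absolute value, and its conditional variance is at most $C\psi_2(N_j)$, where
\[
\psi_1(u):=\frac{\min\{u,2k\}}{u^{3/2}},\qquad\psi_2(u):=\frac{\min\{u,2k\}^2}{u^2}.
\]
Both functions are nonincreasing, and their integrals over $(0,\infty)$ are $4\sqrt{2k}$ and $4k$. Apply~\eqref{eq:occ} to the drift and to the martingale part in the Doob decomposition of $\zeta_{j\wedge\tau'}$. The first has $L^1$ norm at most $C\sqrt k$, and the second has $L^2$ norm at most $C\sqrt k$. Thus $\EX|\zeta_{\tau'}|\le C\sqrt k$. The event $|\tau-x|\ge t$ implies $|\zeta_{\tau'}|\ge t$, and Markov's inequality finishes the proof.
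\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smin}]
We may assume that $\eps\le\frac12$. The function $g(s):=\tr[s(M-sI)^{-1}]$ is convex with $g(0)=0$, and $\ell_M(d+k)=\max_ss(k-g(s))$ for $k>0$. For $a\ge1$ we have
$s(ak-g(s))\le a^2\,(s/a)\,(k-g(s/a))$. Therefore $\ell_M(d+ak)\le a^2\ell_M(d+k)$.

Now let $k:=D-d$ and $x_\pm:=D\pm\eps k$. The last inequality gives
\[
\ell_M(x_+)\le(1+\eps)^2\ell_M(D),\qquad\ell_M(x_-)\ge(1-\eps)^2\ell_M(D).
\]
If $\sigma_{\min}(R)>(1+\eps)\sqrt{\ell_M(D)}$, then $\tau(x_+)\le D=x_+-\eps k$. If $\sigma_{\min}(R)<(1-\eps)\sqrt{\ell_M(D)}$, then $\tau(x_-)>D=x_-+\eps k$. By Lemma~\ref{lem:hit} with $t=\eps k$, each event has probability at most $C/(\eps\sqrt k)$.
\end{proof}

\begin{rem*}
The recent result (F2) is needed only for the exact rate. One can instead use Klartag's bound $C\log(2n)$ for the Poincar\'e constant of a log-concave vector in $\R^n$ with covariance at most $I$~\cite[Thm.~1.2]{klartag}. Indeed, (F2) enters only through the bound on $\|y-N\|_p$ in~\eqref{eq:ay}. At most $N^2$ of the $\rho_i$ exceed $1/N$, so their part of $y$ has standard deviation at most $C\sqrt{N\log(2N)}$. The remaining random part is $\int_0^{1/N}\sum_{t<\rho_i\le1/N}w_i^2\,dt$. The sum has at most $N/t$ terms, so this part has standard deviation at most $C\int_0^{1/N}(N/t)^{2/3}dt\le CN^{1/3}$. The tail bound in~\eqref{eq:ay} still holds, by taking $p=6$, and the drift in Lemma~\ref{lem:step} gains a factor $\sqrt{\log(2N)}$. With $\psi_1(u)=\sqrt{\log(4k)}\,u^{-1/2}\min\{1,k/u\}^{3/4}$, we obtain Theorem~\ref{thm:smin} with an extra factor $\sqrt{\log(2(D-d))}$. This suffices for Theorem~\ref{thm:joint}.
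\end{rem*}

\section{Proofs of the Growth Laws}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}

Up to the order of the coordinates, $Z=\Lambda_G(\xi)$ is the vector $(X_1,\dots,X_d)$ of Section~\ref{sec:order}, in case N for $S_d$ and in case H for $B_d$. For $D_d$ it is $(\varsigma X_1,X_2,\dots,X_d)$ in case H, where $\varsigma$ is an independent uniform sign~\cite[Sec.~4.1]{tsoukanis}. Thus
\begin{equation}\label{eq:Dd}
M_{D_d}=(\EX X_1^2)\oplus M',\qquad\Sigma_{D_d}=(\EX X_1^2)\oplus\Sigma_{\{2,\dots,d\}} .
\end{equation}
For all three groups it follows that
\begin{equation}\label{eq:sandwich}
\lambda_{\min}(\Sigma)\le\lambda_{\min}(\Sigma_G)\le\lambda_{\min}(M_G)\le\lambda_{\min}(M').
\end{equation}
Lemma~\ref{lem:edge} and $\nu=d^2+3d+2$ give the formula for $\lambda_{\min}(M_G)$.

In case H we have $\EX X_1\to0$. So Lemma~\ref{lem:trace} and~\eqref{eq:Dd} give $\tr\Sigma_G=\mathcal V_d+o(1)$ for all three groups. Hence $\|\mu_G\|^2=d-\mathcal V_d+o(1)$. Consider the identity
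\[
\|\xi\|^2=\|\mu_G\|^2+2\inner{\mu_G}{Z-\mu_G}+\|Z-\mu_G\|^2 .
\]
The left side has variance $2d$. By the Gaussian Poincar\'e inequality, the last term has variance at most $4\tr\Sigma_G=o(d)$. Therefore $4\mu_G^\top\Sigma_G\mu_G=(2+o(1))d$. For $v:=\mu_G/\|\mu_G\|$ we get
\[
v^\top M_Gv=\|\mu_G\|^2+v^\top\Sigma_Gv=d-\mathcal V_d+\tfrac12+o(1).
\]
In the decomposition $\R v\oplus v^\perp$, the other blocks of $M_G$ are blocks of $\Sigma_G$, so their norms are at most $1$. Hence $\lambda_{\max}(M_G)=v^\top M_Gv+O(1/d)$. The formula for $\kappa_G^2$ follows from Lemma~\ref{lem:chart}(c). \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

The bound for $a(f_A)$ is Theorem~\ref{thm:smin}, by Lemma~\ref{lem:chart}(b),(c).

For $b(f_A)$, put $\tilde Z_j:=\Lambda_G(a_j)-\mu_G$ and $\bar Z:=D^{-1}\sum_j\tilde Z_j$. Then
\[
\frac{R^\top R}D-M_G=\Bigl(\frac1D\sum_j\tilde Z_j\tilde Z_j^\top-\Sigma_G\Bigr)+\mu_G\bar Z^\top+\bar Z\mu_G^\top .
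\]
Since $\Lambda_G$ is $1$-Lipschitz, the vectors $\tilde Z_j$ are sub-Gaussian with an absolute constant. For such vectors and $D\ge d$, the matrix in parentheses has expected norm at most $C\sqrt{d/D}$~\cite[Rem.~5.40]{vershynin}. Also $\EX\|\bar Z\|\le\sqrt{d/D}$, and $\lambda_{\max}(M_G)\ge\max\{1,\|\mu_G\|^2\}$. Therefore
\[
\EX\Bigl|\frac{b(f_A)^2}{D\lambda_{\max}(M_G)}-1\Bigr|\le C\Bigl(\frac d{D\lambda_{\max}(M_G)}\Bigr)^{1/2}.
\]
The Coxeter graph of $G$ is a forest~\cite[Sec.~2.7]{humphreys}, so there are $n\ge r/2$ mutually orthogonal unit roots $\alpha_1,\dots,\alpha_n$. The orbit of $x:=\sum_i\alpha_i$ contains all the sums $\sum_i\pm\alpha_i$. By Lemma~\ref{lem:chart}(a),
\[
\|\mu_G\|\sqrt n\ge\inner{\mu_G}{\Lambda_G(x)}=\EX\max_{g\in G}\inner\xi{gx}\ge n\sqrt{2/\pi}.
\]
Thus $\lambda_{\max}(M_G)\ge r/\pi$, and Markov's inequality gives the bound for $b(f_A)$. The last assertion follows from the two bounds with $\eps/3$ in place of $\eps$. \qed

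\subsection{Proof of Theorem~\ref{thm:joint}}

(a) Put $P:=\lambda_{\min}(M_G)M_G^{-1}$ and $x:=(D-d)/d$. For $0\le s<1$ let
\[
g_d(s):=\sum_{m\ge1}s^m\,\frac{\tr P^m}d,\qquad
g(s):=\sum_{m\ge1}s^m4^{-m}\binom{2m}m\EX e^{-m\xi_1^2}=\EX\frac1{\sqrt{1-se^{-\xi_1^2}}}-1 .
\]
By the definitions,
\begin{equation}\label{eq:twomax}
\frac{\ell_{M_G}(D)}{\lambda_{\min}(M_G)}=d\max_{0\le s<1}s\bigl(x-g_d(s)\bigr),\qquad
D\,\mathcal E(d/D)=d\max_{0\le s<1}s\bigl(x-g(s)\bigr).
\end{equation}
The coefficients of $g_d$ lie in $[0,1]$. For $S_d$ and $B_d$ they converge to those of $g$, by Lemmas~\ref{lem:edge} and~\ref{lem:moments}. The same holds for $D_d$: by~\eqref{eq:Dd}, the matrices $(\nu M_{D_d})^{-1}$ and $(\nu M_{B_d})^{-1}$ differ by a matrix of rank at most $2$, and both have bounded norm.

Fix $\eps\in(0,1)$. Then $g_d(s)/s\to g(s)/s$ uniformly on $(0,1-\eps]$, and $g(s)/s\ge g'(0)=1/(2\sqrt3)$. So for large $d$, the ratio $g_d/g$ lies between $1-\eps$ and $(1-\eps)^{-1}$ on that interval. Both functions are convex and vanish at $0$. It follows that
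\[
g_d((1-\eps)s)\le g(s),\qquad g((1-\eps)s)\le g_d(s)\qquad(0\le s<1).
\]
Hence each maximum in~\eqref{eq:twomax} is at least $1-\eps$ times the other, for every $x>0$. We conclude that
\begin{equation}\label{eq:uniform}
\ell_{M_G}(D)=(1+o(1))\,D\lambda_{\min}(M_G)\,\mathcal E(d/D)\qquad\text{uniformly in }D>d .
\end{equation}
The first formula in (a) now follows from Theorems~\ref{thm:limit} and~\ref{thm:finite}.

Clearly $\mathcal E(y)\to1$ as $y\to0$. As $x\to0$, the maximizer of $s(x-g(s))$ is at most $2\sqrt3\,x$, and $g(s)=s/(2\sqrt3)+O(s^2)$. So the maximum is $(1+o(1))\frac{\sqrt3}2x^2$. This means that
\begin{equation}\label{eq:hard}
\mathcal E(y)=(1+o(1))\tfrac{\sqrt3}2(1-y)^2\qquad\text{as }y\to1,
\end{equation}
and both special cases follow.

(b) The estimate for $b(f_A)$ in the previous proof holds for all $D\ge d$. It gives $b(f_A)=(1+o_{\PP}(1))d$. So we must show that $a(f_A)$ has order $d^{-3/2}$.

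Adding templates does not decrease $a(f_A)$. Fix a large integer $K$ with $D\le d+K$, and apply Theorem~\ref{thm:finite} with $d+K$ templates. By~\eqref{eq:uniform} and~\eqref{eq:hard}, for large $d$ we have $a(f_A)\le CKd^{-3/2}$ with probability at least $1-C/\sqrt K$.

For the other direction we use a theorem of Tikhomirov~\cite[Cor.~1.4]{tikhomirov}. If $d$ exceeds an absolute constant, $\mathbf X$ is a $d\times d$ matrix with independent centered log-concave rows of identity covariance, and $B$ is a fixed matrix, then $\PP(\sigma_{\min}(\mathbf X+B)\le t/\sqrt d)\le Ct$ for all $t>0$. The first $d$ rows of $R\Sigma_G^{-1/2}$ form a matrix of this kind. Moreover $\lambda_{\min}(\Sigma_G)\ge1/(Cd^2)$ by~\eqref{eq:sandwich} and Lemma~\ref{lem:edge}. So $a(f_A)\ge td^{-3/2}/C$ with probability at least $1-Ct$.

(c) Here $M_G=(1-\frac2\pi)I+\frac2\pi\mathbf 1\mathbf 1^\top$ and $\kappa_G^2=1+2d/(\pi-2)$~\cite[Thm.~2.5(a)]{tsoukanis}. So $d-1$ eigenvalues of $P$ equal $1$. The proof of (a) applies with $g(s)=s/(1-s)$, and $\mathcal E(y)$ is replaced by $\max_{0\le s<1}s\bigl(1-y/(1-s)\bigr)=(1-\sqrt y)^2$. \qed

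\section{Comparison with Numerical Experiments}\label{sec:num}

We ran no new experiments. The table compares Theorem~\ref{thm:limit} for $S_d$, with the $o(1)$ terms dropped, against the quadrature values in~\cite[Sec.~6]{tsoukanis}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcccc}
\hline
& & $d=64$ & $d=96$ & $d=128$ & $d=192$\\
\hline
$\kappa_G/d^{3/2}$ & quadrature & $0.785$ & $0.789$ & $0.791$ & $0.793$\\
& formula & $0.7852$ & $0.7891$ & $0.7911$ & $0.7932$\\
$d^2\lambda_{\min}(M_G)$ & quadrature & $1.5670$ & $1.5681$ & $1.5688$ & $1.5694$\\
& formula & $1.5665$ & $1.5679$ & $1.5686$ & $1.5694$\\
\hline
\end{tabular}
\end{center}
For $B_d$ and $D_d$ at $d=192$ the formula gives $\kappa_G/d^{3/2}\approx1.598$, and the reported values are $1.5967$ and $1.5957$.

At $D=60d$, the same source reports a sampled distortion about $3\%$ above $\kappa_G$ for $S_{128}$, and up to about $14\%$ above $\kappa_G$ for the sign group. Theorem~\ref{thm:joint} explains the difference between the two groups: the limiting factors are $\mathcal E(1/60)^{-1/2}\approx1.028$ and $(1-60^{-1/2})^{-1}\approx1.148$. The second factor was already suggested in~\cite[Sec.~6]{tsoukanis}.

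\begin{thebibliography}{99}\small

\bibitem{bs} Z.~D. Bai and J.~W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, \emph{Ann. Probab.} 26 (1998).

\bibitem{bss} J.~Batson, D.~A. Spielman and N.~Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{bf} P.~Berthet and J.-C. Fort, Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution, arXiv:2001.09817.

\bibitem{bvz} P.~J. Bickel and W.~R. van Zwet, Asymptotic expansions for the power of distributionfree tests in the two-sample problem, \emph{Ann. Statist.} 6 (1978).

\bibitem{bkl} P.~Bizeul, B.~Klartag and J.~Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{cimp} J.~Cahill, J.~W. Iverson, D.~G. Mixon and D.~Packer, Group-invariant max filtering, \emph{Found. Comput. Math.} 25 (2025).

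\bibitem{cw} A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).

\bibitem{ct} D.~Chafa\"i and K.~Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, \emph{Probab. Theory Related Fields} 170 (2018).

\bibitem{cm} C.~Cheng and A.~Montanari, Dimension free ridge regression, \emph{Ann. Statist.} 52 (2024).

\bibitem{dn} H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\bibitem{humphreys} J.~E. Humphreys, \emph{Reflection Groups and Coxeter Groups}, Cambridge University Press, 1990.

\bibitem{klartag} B.~Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, \emph{Ars Inveniendi Analytica} (2023), arXiv:2303.14938.

\bibitem{letwin} B.~Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.

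\bibitem{mp} D.~G. Mixon and D.~Packer, Max filtering with reflection groups, \emph{Adv. Comput. Math.} 49 (2023).

\bibitem{mq} D.~G. Mixon and Y.~Qaddura, Injectivity, stability, and positive definiteness of max filtering, arXiv:2212.11156.

\bibitem{plackett} R.~L. Plackett, Linear estimation from censored data, \emph{Ann. Math. Statist.} 29 (1958).

\bibitem{rv} M.~Rudelson and R.~Vershynin, Smallest singular value of a random rectangular matrix, \emph{Comm. Pure Appl. Math.} 62 (2009).

\bibitem{sc} J.~W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995).

\bibitem{sv} N.~Srivastava and R.~Vershynin, Covariance estimation for distributions with $2+\eps$ moments, \emph{Ann. Probab.} 41 (2013).

\bibitem{stephens} M.~A. Stephens, Asymptotic properties for covariance matrices of order statistics, \emph{Biometrika} 62 (1975).

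\bibitem{tikhomirov} K.~Tikhomirov, Invertibility via distance for noncentered random matrices with continuous distributions, \emph{Random Structures Algorithms} 57 (2020); numbering as in arXiv:1707.09656.

\bibitem{tsoukanis} E.~Tsoukanis, Distortion of random max filters over reflection groups, arXiv:2611.00305.

\bibitem{vershynin} R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices, in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
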